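# A SHORT PROOF OF THE REGULARIZATION PROPERTY OF MIXED GRADIENT-TIKHONOV METHODS UNDER THE TANGENTIAL CONE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Margotti's mixed method takes gradient steps on a Tikhonov functional and stops by the discrepancy principle. We give a short proof that its output converges strongly to a solution as the noise level tends to zero. The hypotheses are the original ones: an $s$-convex solution space, locally uniformly smooth solution and data spaces, a bounded continuous derivative and the tangential cone condition in a ball containing the initial guess, a convex penalty with bounded continuous gradient in that ball, and admissible parameters which converge with the noise level.

The proof rests on the identity describing one step of the method, evaluated at three points. A given solution yields termination, a later iterate yields convergence without noise, and the noise-free limit yields the regularization property. The cross-term estimate of the classical Cauchy argument and the case analysis of the stopping indices are no longer needed. The argument also closes a gap in the last step of the original proof.

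## 1. Introduction

We consider the ill-posed equation

$$F(x)=y, \tag{1}$$

where $F\colon \mathrm D(F)\subset X\to Y$ acts between real Banach spaces. The available data $y^\delta$ obey

$$\|y-y^\delta\|\le\delta. \tag{2}$$

Tikhonov regularization asks for a minimizer of $\frac1r\|F(x)-y^\delta\|^r+\alpha\Phi(x)$, with $r>1$ and a convex penalty $\Phi$. The *mixed method* of Margotti [8] only takes gradient steps $x_0,x_1,\dots$ on this functional, possibly changing $\alpha$ on the way. It ends at the first index $N=N(\delta)$ which satisfies the *discrepancy principle*

$$\|F(x_N)-y^\delta\|\le\tau\delta. \tag{3}$$

The main result about this method, [8, Theorem 11], is the *regularization property*: under the hypotheses listed in the abstract, $x_{N(\delta)}$ tends to a solution of (1) as $\delta\to0$.

Proofs of such results go back to Hanke, Neubauer and Scherzer [5]; for Banach spaces see [7, 6, 9]. Their central step shows that the noise-free iterates form a Cauchy sequence. One selects an index $l$ of small residual and expands the distance between $x_l$ and $x_m$ around a solution $x^+$. This leaves a difference of two errors and, with $J_p$ the duality mapping, the cross term

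$$\langle J_p(x_l)-J_p(x_m),\,x_l-x^+\rangle. \tag{4}$$

The errors are handled by monotone convergence. For (4) one must estimate $F'(x_n)(x_l-x^+)$ at every intermediate index $n$, by splitting the vector and applying the tangential cone condition to each part. In [5, 8, 1], $l$ lies between the two indices being compared. Jin and Wang [6] use indices at which the residual reaches a new minimum. This is the most economical variant known to us; see also [10, Lemma 3.4] and [12]. It estimates (4) to obtain a convergent subsequence, and then needs monotonicity of the error with respect to the limit to recover the whole sequence. Finally, for noisy data, bounded and divergent stopping indices receive separate arguments [5, 8, 1].

In this paper we prove Margotti's theorem, with its hypotheses unchanged, without these steps.

- We measure distances from the later iterate $x_l$ itself. The distance from $x_l$ to $x_n$ vanishes at $n=l$, and one step can reduce it by at most a summable amount. This is already the Cauchy property of the whole sequence. No solution enters the estimate, and (4) does not arise.
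- Small Bregman neighborhoods of the noise-free limit cannot be left by the iteration, whatever the noise level. It therefore suffices that one noisy iterate enters such a neighborhood, and the behavior of $N(\delta)$ is irrelevant.

The second point also justifies a step in [8] where monotonicity is applied to a solution for which it had not been established (Remark 11).

Several ingredients are borrowed. The order of the argument (monotonicity, exact data, stability) is that of [5], and the choice of $l$ is that of [6]. The computation in Lemma 4(a) and the induction in Lemma 9 are essentially those of [8], and we prove them in full. Following the distance to a later point of a trajectory occurs in Bruck's work on even convex functions [3]. Invariant neighborhoods are familiar from the capture theorem for gradient methods [2, Section 1.2]. Our contribution is the use of Lemma 4(b) in place of (4), and the reduction of the whole analysis to that one lemma and continuity.

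Section 2 lists the textbook facts on which we rely, Section 3 describes the method, and Section 4 contains the proof.

## 2. Some facts about the geometry of Banach spaces

The material of this section can be found in [4, 11] and [9, Chapter 2]. For $q>1$ we write $q^*:=q/(q-1)$. The *duality mapping* of a Banach space is

$$J_q(v):=\{\zeta:\ \langle\zeta,v\rangle=\|v\|^q,\ \|\zeta\|=\|v\|^{q-1}\}.$$

The space is *locally uniformly smooth* if $\|\cdot\|^q$ is Fréchet differentiable. In that case $J_q$ is single-valued and continuous. The space is *$s$-convex* if its modulus of convexity is bounded below by a positive multiple of $\epsilon^s$.

**Throughout the paper, $X$ is locally uniformly smooth and $s$-convex, $1<p\le s$, and $r>1$.** Then $J_p\colon X\to X^*$ is a homeomorphism. The *Bregman distance*

$$\Delta_p(u,v):=\tfrac1p\|u\|^p-\tfrac1p\|v\|^p-\langle J_p(v),u-v\rangle$$

is non-negative and continuous, and it vanishes for $u=v$. Its definition gives the *Three Points Identity*

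$$\Delta_p(u,v)-\Delta_p(u,w)=\langle J_p(v)-J_p(w),v-u\rangle-\Delta_p(v,w). \tag{5}$$

We use two inequalities of Xu and Roach. First, for every bounded subset of $X$ there is $C>0$ such that, on this set,

$$\|u-v\|^s\le C\,\Delta_p(u,v). \tag{6}$$

Second, as $X^*$ is $s^*$-smooth, there is a constant $K$, called $C_{p^*,s^*}$ in [8], with

$$\Delta_p(v,w)\le K\max\big\{\|J_p(v)\|^{p^*-s^*}\|J_p(v)-J_p(w)\|^{s^*},\ \|J_p(v)-J_p(w)\|^{p^*}\big\}$$

for all $v,w\in X$. Since $(p-1)(p^*-s^*)=(s-p)/(s-1)$, this can be written as

$$\Delta_p(v,w)\le K\max_{q\in\{p,s\}}\big(\|v\|^{q-p}\,\|J_p(v)-J_p(w)\|^q\big)^{1/(q-1)}. \tag{7}$$

## 3. The mixed gradient-Tikhonov method

The following two assumptions are in force from now on.

**Assumption 1.** *Equation (1) has a solution $x^+$, and $B:=\{v\in X:\Delta_p(x^+,v)<\rho\}\subset\mathrm D(F)$ for some $\rho>0$. On $B$, the operator $F$ is continuously Fréchet differentiable with $\|F'\|\le M$. For some $0\le\eta<1$ it satisfies the tangential cone condition (TCC)*

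$$\|F(u)-F(v)-F'(v)(u-v)\|\le\eta\|F(u)-F(v)\|,\qquad u,v\in B.$$

The set $B$ is open, and

$$\|v\|\le Q:=2p^*\max\{\|x^+\|,\rho^{1/p}\}\quad\text{for }v\in B. \tag{8}$$

Indeed, $\|v\|>Q$ implies $\Delta_p(x^+,v)\ge\|v\|^{p-1}(\|v\|/p^*-\|x^+\|)>\rho$. In particular, (6) holds on $B$.

**Assumption 2.** *The functional $\Phi\colon X\to[0,\infty)$ is subdifferentiable. There are $C_1,L>0$ such that $\Phi(x^+)\le C_1$ and $\|z^*\|\le L$ whenever $z^*\in\partial\Phi(v)$ and $v\in B$.*

Since $B$ is bounded, the existence of $L$ follows from [8, Assumption 3], which asks for bounded subgradients along bounded sequences.

Fix $x_0\in B$, $c>0$, $t\ge-r$ and positive constants

$$\tau>\frac{1+\eta}{1-\eta},\qquad C_0\le1-\eta-\frac{1+\eta}{\tau},\qquad C_2<\min_{q\in\{p,s\}}K^{1-q}Q^{p-q},\qquad C_4<\frac{C_0}{C_1}. \tag{9}$$

For $\delta=0$, any $0<C_0\le1-\eta$ is allowed.

Write $b_n:=F(x_n)-y^\delta$. As long as $\|b_n\|>\tau\delta$, the method picks $\zeta_n\in J_r(b_n)$ and $z_n^*\in\partial\Phi(x_n)$ and sets

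$$J_p(x_{n+1})=J_p(x_n)-\lambda_n\Psi_n,\qquad \Psi_n:=F'(x_n)^*\zeta_n+\alpha_nz_n^*. \tag{10}$$

With $G_n:=C_0\|b_n\|^r-C_1\alpha_n$, the parameters are any numbers satisfying

$$0\le\alpha_n\le C_4\|b_n\|^r,\qquad \lambda_n\ge c\|b_n\|^t,\qquad \lambda_n\|\Psi_n\|^q\le C_2G_n^{q-1}\ \text{ for }q\in\{p,s\}. \tag{11}$$

The conditions on $\lambda_n$ are the requirement $\lambda_n\in[\lambda_{\min},\lambda_{\max}]$ of [8, (22), (29)], with denominators cleared. The condition on $\alpha_n$ covers both variations of the method in [8].

We call any sequence produced in this way a *run*. Its length $N\le\infty$ is determined by (3). The symbols $\lesssim$ and $\gtrsim$ hide positive constants which depend only on the quantities fixed above, and not on the data, the run or the index. For instance, (9) and (11) give

$$G_n\ge(C_0-C_1C_4)\|b_n\|^r\gtrsim\|b_n\|^r. \tag{12}$$

**Remark 3.** As observed in [8], admissible step-sizes exist for $t=s-r$ and small $c$. To see this, let $x_n\in B$ and $\|b_n\|>\tau\delta$. By (2) and the TCC,

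$$(1-1/\tau)\|b_n\|\le\|F(x_n)-y\|\le 2MQ/(1-\eta).$$

Hence $\|b_n\|\lesssim1$ and $\|\Psi_n\|\lesssim\|b_n\|^{r-1}$. By (12), $\|b_n\|^{s-r}\|\Psi_n\|^q\lesssim G_n^{q-1}$ for $q\in\{p,s\}$, with a constant independent of $c$. So $\lambda_n=c\|b_n\|^{s-r}$ is admissible when $c$ is small.

## 4. Convergence Analysis

The progress of the $n$-th step towards a point $u$ is, by (5) and (10),

$$d_n(u):=\Delta_p(u,x_n)-\Delta_p(u,x_{n+1})=\lambda_n\langle\Psi_n,x_n-u\rangle-\Delta_p(x_n,x_{n+1}). \tag{13}$$

We bound it from below and from above by multiples of the same quantity.

**Lemma 4.** *Let $n<N$ and $x_n,u\in B$.*

*(a) If $F(u)=y$ and $\langle z_n^*,u-x_n\rangle\le C_1$, then $d_n(u)\gtrsim\lambda_n\|b_n\|^r$.*

*(b) If $\|F(u)-y^\delta\|\le\|b_n\|$, then $d_n(u)\lesssim\lambda_n\|b_n\|^r$.*

*Proof.* (a) From (2), the TCC, $\|b_n\|>\tau\delta$ and the choice of $C_0$,

$$\|b_n-F'(x_n)(x_n-u)\|\le\delta+\eta(\|b_n\|+\delta)\le(1-C_0)\|b_n\|.$$

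Pairing with $\zeta_n$ gives $\langle\zeta_n,F'(x_n)(x_n-u)\rangle\ge C_0\|b_n\|^r$, and so $\langle\Psi_n,x_n-u\rangle\ge G_n$. By (11) we have $\|\lambda_n\Psi_n\|^q\le C_2(\lambda_nG_n)^{q-1}$. Thus (7) and (8) yield

$$\Delta_p(x_n,x_{n+1})\le\theta\lambda_nG_n,\qquad \theta:=K\max_{q\in\{p,s\}}(C_2Q^{q-p})^{1/(q-1)},$$

and $\theta<1$ by (9). Therefore $d_n(u)\ge(1-\theta)\lambda_nG_n$, and (12) applies.

(b) The TCC gives $\|F'(x_n)(x_n-u)\|\le2\|F(x_n)-F(u)\|\le4\|b_n\|$. Dropping the last term of (13),

$$d_n(u)\le\lambda_n\langle\Psi_n,x_n-u\rangle\le(4+2QLC_4)\,\lambda_n\|b_n\|^r.\qquad\square$$

Our first choice of $u$ is the solution $x^+$.

**Theorem 5** (Termination)**.** *Under Assumptions 1 and 2, every run stays in $B$, the error $\Delta_p(x^+,x_n)$ decreases strictly, and*

$$c\sum_{n<N}\|b_n\|^{r+t}\le\sum_{n<N}\lambda_n\|b_n\|^r\lesssim\rho. \tag{14}$$

*If $N=\infty$, then $\inf_n\|b_n\|=0$. In particular, $N<\infty$ whenever $\delta>0$.*

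*Proof.* We have $\langle z_n^*,x^+-x_n\rangle\le\Phi(x^+)-\Phi(x_n)\le C_1$. So if $x_n\in B$ and $n<N$, Lemma 4(a) applies with $u=x^+$. The error decreases, and hence $x_{n+1}\in B$. Summing over $n$ gives (14). As $r+t\ge0$, the residuals of an infinite run cannot stay above a positive number. $\square$

### 4.1. The noiseless case

Our second choice of $u$ is a later iterate.

**Theorem 6** (Convergence without noise)**.** *Under Assumptions 1 and 2, every run with $\delta=0$ ends at, or converges strongly to, a solution $\bar x\in B$ of (1).*

*Proof.* A finite run ends with $b_N=0$. Let $N=\infty$, so that the numbers $\|b_n\|$ are positive with infimum zero. Given $m\le k$, let $l$ be the first index with $\|b_l\|<\min_{n\le k}\|b_n\|$. Then $l>k$, and $\|b_l\|<\|b_n\|$ for all $n<l$. Since $\Delta_p(x_l,x_l)=0$, inequality (6) and Lemma 4(b) with $u=x_l$ give

$$\|x_l-x_i\|^s\lesssim\Delta_p(x_l,x_i)=\sum_{n=i}^{l-1}d_n(x_l)\lesssim\sum_{n\ge m}\lambda_n\|b_n\|^r\qquad\text{for }i\in\{m,k\}.$$

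By (14) the right-hand side tends to zero as $m\to\infty$, so $(x_n)$ is a Cauchy sequence. Its limit $\bar x$ lies in $B$, because $\Delta_p(x^+,\bar x)\le\Delta_p(x^+,x_0)<\rho$. A subsequence of $(b_n)$ tends to zero, whence $F(\bar x)=y$. $\square$

**Remark 7.** Once the run is known to stay in $B$ and to satisfy (14), the Cauchy argument uses neither a solution, nor monotonicity of the error, nor the upper bound on $\lambda_n$. Of the TCC it uses only $\|F'(v)(u-v)\|\le2\|F(u)-F(v)\|$.

### 4.2. Regularization Property

Let $0<\delta_j\to0$. For each $j$, take data $y^{\delta_j}$ satisfying (2) and a run for these data, always with the same $x_0$ and the same constants. We mark the quantities of this run with a superscript $j$ and denote its length by $N_j$. Symbols without a superscript now refer to exact data.

**Assumption 8.** *(a) $Y$ is locally uniformly smooth, and $\Phi$ has a continuous Gâteaux derivative $\nabla\Phi\colon B\to X^*$.*

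*(b) If $n<N_j$ for all large $j$, then $\lambda_n^j$ and $\alpha_n^j$ have finite limits as $j\to\infty$.*

Both parts are contained in the hypotheses of [8, Theorem 11].

**Lemma 9.** *Under Assumptions 1, 2 and 8, there is a run $(x_n)$ with $\delta=0$ such that, for each of its iterates,*

$$n\le N_j\ \text{ for all large } j\qquad\text{and}\qquad x_n^j\to x_n. \tag{15}$$

*Proof.* We construct the run inductively; (15) is trivial for $n=0$. Suppose it holds for $n$. Then $x_n\in B$, since $\Delta_p(x^+,x_n^j)\le\Delta_p(x^+,x_0)<\rho$. If $F(x_n)=y$, the run is complete.

Otherwise $b_n^j\to b_n\ne0$, so $\|b_n^j\|>\tau\delta_j$ and $n<N_j$ for large $j$. Let $\lambda_n$ and $\alpha_n$ be the limits from Assumption 8(b). Continuity of $F'$, $J_r$ and $\nabla\Phi$ gives $\Psi_n^j\to\Psi_n$, so the inequalities (11) pass to the limit. Define $x_{n+1}$ by (10). As $J_p$ is a homeomorphism, $x_{n+1}^j\to x_{n+1}$. $\square$

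Our third choice of $u$ is the end point of this run.

**Theorem 10** (Regularization Property)**.** *Let $X$ be locally uniformly smooth and $s$-convex, $1<p\le s$ and $r>1$. Let Assumptions 1, 2 and 8 hold, and let the runs start at $x_0\in B$ and obey (9)–(11). Then every $N_j$ is finite, and $x_{N_j}^j$ converges strongly to a solution of (1) in $B$. If $x^+$ is the only solution in $B$, the limit is $x^+$.*

*Proof.* Finiteness is part of Theorem 5. Let $\bar x\in B$ be the solution which Theorem 6 assigns to the run of Lemma 9. Consider its open neighborhoods

$$U_\epsilon:=\{v\in B:\Delta_p(\bar x,v)<\epsilon\}.$$

By (6), their diameters tend to zero with $\epsilon$. Take any $\epsilon>0$ so small that $L\|\bar x-v\|\le C_1$ on $U_\epsilon$. Then Lemma 4(a) applies with $u=\bar x$ to every step which starts in $U_\epsilon$. Since runs stay in $B$, no run can leave $U_\epsilon$.

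Some noise-free iterate $x_m$ lies in $U_\epsilon$. By (15), $m\le N_j$ and $x_m^j\in U_\epsilon$ for all large $j$. Hence $x_{N_j}^j\in U_\epsilon$ for all large $j$. As $\epsilon$ can be arbitrarily small, $x_{N_j}^j\to\bar x$. $\square$

This completes the proof of [8, Theorem 11].

**Remark 11.** The last display in the proof of that theorem applies the monotonicity [8, (26)] to the noise-free limit. But (26) was derived for $x^+$ from $\Phi(x^+)\le C_1$, and it does not extend to all solutions in $B$.

For an example, take $X=\mathbb R^2$, $Y=\mathbb R$, $p=s=r=2$, $F(\xi_1,\xi_2)=\xi_1$ and $\Phi=\frac12\|\cdot\|^2$. Let $y^\delta=y=0$, $\delta<\frac12$, $x^+=0$, $\rho=25$, $\eta=0$, $\tau=2$, $C_0=\frac12$, $C_1=1$ and $\alpha_0=C_4=\frac14$. At $x_0=(1,1)$ we get $\Psi_0=(\frac54,\frac14)$. The solution $u=(0,7)\in B$ satisfies $\langle\Psi_0,x_0-u\rangle=-\frac14$, so $d_0(u)<0$ for every positive step-size.

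The proof above needs monotonicity only near $\bar x$, where it holds whatever the value of $\Phi(\bar x)$.

Convergence of the parameters serves only to single out one solution.

**Corollary 12.** *Assume the hypotheses of Theorem 10 except Assumption 8(b). Then the distance from $x_{N_j}^j$ to the set of solutions of (1) in $B$ tends to zero.*

*Proof.* Start with any subsequence of the runs and repeat the induction of Lemma 9. If $b_n^j\to b_n\ne0$, then $\alpha_n^j$ is bounded by (11) and $\lambda_n^j$ is bounded by (14). Both therefore converge along a further subsequence. The conclusion of Lemma 9 thus holds along the diagonal subsequence, or along the last one if the induction ends. The proof of Theorem 10 then applies. So every subsequence of $(x_{N_j}^j)$ has a further subsequence converging to a solution in $B$. $\square$

**Remark 13.** The penalty entered the proofs only through the bounds $\|z_n^*\|\le L$ and $\langle z_n^*,x^+-x_n\rangle\le C_1$ along the runs, and through convergence of the subgradients in Lemma 9. The results therefore also cover the varying penalty $\Phi_n=\Delta_p(\cdot,x_{n-1})$ mentioned in [8], where we set $x_{-1}:=x_0$. In that case $z_n^*=J_p(x_n)-J_p(x_{n-1})$, and one takes $L=2Q^{p-1}$ and $C_1=\rho$.

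## References

[1] A. Aspri, S. Banert, O. Öktem, and O. Scherzer. A data-driven iteratively regularized Landweber iteration. arXiv:1812.00272.

[2] D. P. Bertsekas. *Nonlinear Programming*. Athena Scientific, Belmont, second edition, 1999.

[3] R. E. Bruck. Asymptotic convergence of nonlinear contraction semigroups in Hilbert space. *J. Funct. Anal.*, 18:15–26, 1975.

[4] I. Cioranescu. *Geometry of Banach spaces, duality mappings and nonlinear problems*. Kluwer, Dordrecht, 1990.

[5] M. Hanke, A. Neubauer, and O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numer. Math.*, 72(1):21–37, 1995.

[6] Q. Jin and W. Wang. Landweber iteration of Kaczmarz type with general non-smooth convex penalty functionals. *Inverse Problems*, 29(8):085011, 2013. arXiv:1307.4311.

[7] B. Kaltenbacher, F. Schöpfer, and T. Schuster. Iterative methods for nonlinear ill-posed problems in Banach spaces: convergence and applications to parameter identification problems. *Inverse Problems*, 25(6):065003, 2009.

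[8] F. Margotti. Mixed gradient-Tikhonov methods for solving non-linear ill-posed problems in Banach spaces. Manuscript dated January 8, 2016. All numbering and comments refer to this version.

[9] T. Schuster, B. Kaltenbacher, B. Hofmann, and K. S. Kazimierski. *Regularization methods in Banach spaces*. De Gruyter, Berlin, 2012.

[10] J. Wang, W. Wang, and B. Han. An iteration regularization method with general convex penalty for nonlinear inverse problems in Banach spaces. arXiv:1801.02759.

[11] Z. B. Xu and G. F. Roach. Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces. *J. Math. Anal. Appl.*, 157(1):189–210, 1991.

[12] M. Zhong, W. Wang, and Q. Jin. Regularization of inverse problems by two-point gradient methods with convex constraints. arXiv:1812.10645.
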